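# Small supports in linear random coefficient models: Identification and selection under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear random coefficient model with $p$ coefficients, a nonsingular covariance matrix can be identified only if the regressors have at least $p(p+1)/2$ support points. We determine how far this number can be reduced when the intercept and at most $s-1$ unknown slopes are random, $s<p$. The support points may be chosen freely, and identification is required among all covariance matrices, sparse or not. The minimal number of points is $\max\{p,s(s+1)/2\}+O(s^{3/2})$, and for $p\ge s(s+1)/2$ it is $p+\Theta(s^{3/2})$. The lower bound uses Plünnecke's inequality, and the matching supports come from the zeros of a matrix polynomial. For fixed $p$ and $s$ we also find the exact number of points needed for root-$n$ estimation in the local minimax sense. It is $\min\{p+2s-1,2p-1\}$ for the variances and $sp-s(s-1)/2+1$ for the whole covariance matrix. With fewer points, the rate at some sparse matrix is at best $n^{-1/4}$.

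## 1 Introduction

When many covariates may have individual-specific effects, often only a few of them do. It is natural to ask how much variation in the covariates is needed to establish this from data. We study the question in the model of Hildreth and Houck (1968) and Swamy (1970),

$$
Y=B_0+B_1W_1+\dots+B_{p-1}W_{p-1}, \tag{1}
$$

where $\mathbf A=(B_0,\dots,B_{p-1})^\top$ is independent of $\mathbf W=(W_1,\dots,W_{p-1})^\top$ and has covariance matrix $\Sigma^*$. The regressors have $m$ support points, which one may think of as the treatment combinations of an experiment.

Hermann and Holzmann (2021, Theorem 3) show that $\Sigma^*$ is identified if $p(p+1)/2$ support points satisfy a rank condition, and that this is necessary for nonsingular $\Sigma^*$. Their selection results for the adaptive LASSO require the same rank condition. However, $\Sigma^*$ is singular as soon as one coefficient is deterministic, and then positive semidefiniteness carries information of its own. Their Proposition 5 gives an instance. Botosaru and Powell (2026) extend the rank condition to panels, describe the identified set when it fails, and note that this set can still be a singleton.

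We determine how many support points are needed if at most $s$ coefficients, including the intercept, are random. The means alone require $p$ points, and the random block has $s(s+1)/2$ entries. The sum of these two numbers is sufficient, but it is not optimal for large $s$. Our main result is that their maximum suffices up to an excess of order $s^{3/2}$, and that this excess is unavoidable when $p\ge s(s+1)/2$. We are not aware of an earlier determination of this quantity.

Related questions arise in compressed sensing. Chen, Chi and Goldsmith (2015) recover sparse covariance matrices from random quadratic measurements by $\ell_1$-minimization. This selects a sparse solution but does not exclude the others. Uniqueness among all positive semidefinite matrices has been studied for low-rank matrices by Wang, Xu and Tang (2011), Slawski, Li and Hein (2015) and Kabanava et al. (2016). For rank $s$, an order of $sp$ random measurements suffices. The closest count is that of Baldwin, Deutsch and Kalev (2016). They determine almost every complex matrix of a given rank from one more measurement than its number of parameters. Our threshold for root-$n$ estimation of the whole matrix is a real analogue of their count. Identification is possible far below it, but only on nongeneric supports.

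Section 2 treats identification, and Section 3 estimation and selection. The proofs are in Section 4, with two auxiliary arguments in the appendix.

We use the following notation. Coordinates are numbered $0,\dots,p-1$, and $e_j$ are the unit vectors. For an index set $S$, we write $x_S$ and $\Delta_{SS}$ for subvectors and submatrices, and $I_S=\sum_{j\in S}e_je_j^\top$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and $\Sigma\succeq0$ means that $\Sigma$ is symmetric and positive semidefinite.

## 2 Identification of sparse covariance matrices

Let $w_1,\dots,w_m$ be the support points, with probabilities $\pi_i>0$, and put $x_i=(1,w_i^\top)^\top$. Then $\operatorname{Var}(Y\mid\mathbf W=w_i)=x_i^\top\Sigma^*x_i$. For a symmetric matrix $\Delta$ set

$$
|\Delta|_{\mathcal X}=\max_{i\le m}|x_i^\top\Delta x_i| .
$$

We call $\Sigma^*$ *identified* if $\Sigma\succeq0$ and $|\Sigma-\Sigma^*|_{\mathcal X}=0$ imply $\Sigma=\Sigma^*$. If this fails, two centered normal laws of $\mathbf A$ with different covariance matrices generate the same law of $(Y,\mathbf W)$.

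Throughout, $1\le s<p$ and $\nu=s(s+1)/2$. An index set $S$ is *admissible* if $0\in S$ and $|S|\le s$. The intercept is always included because it contains the regression error. Let

$$
\mathcal P_s=\{\Sigma\succeq0:\ \Sigma\text{ vanishes outside }S\times S\text{ for some admissible }S\},
$$

and let $m(p,s)$ be the smallest size of a support on which every $\Sigma^*\in\mathcal P_s$ is identified.

**Example 1.** Take the origin and the positive and negative unit vectors of $\mathbb R^{p-1}$. Second differences of the conditional variances on these $2p-1$ points give the variances of all slopes, and the origin gives that of the intercept. Thus the set of random coefficients is identified. The next theorem shows that for $p$ much larger than $s^2$, about half as many points identify all of $\Sigma^*\in\mathcal P_s$.

**Theorem 1.** *For all $1\le s<p$,*

$$
\max\Big\{p+s,\ \ p+\tfrac17s^{3/2},\ \ \nu\Big\}\ \le\ m(p,s)\ \le\ \min\Big\{p+\nu,\ \ \max(p,\nu)+12\,s^{3/2}\Big\}.
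$$

*In particular, if $p\ge s(s+1)/2$, then*

$$
\tfrac17\,s^{3/2}\ \le\ m(p,s)-p\ \le\ 12\,s^{3/2}.
$$

It follows that $m(p,s)/\max(p,\nu)\to1$ as $p\to\infty$, uniformly in $s<p$. We have not optimized the constants $1/7$ and $12$.

Support points placed at random cannot achieve these savings.

**Proposition 2.** *Let $m\le sp-s(s-1)/2$. For Lebesgue almost every choice of $m$ support points the following holds. If $S$ is admissible, $|S|=s$, and $\Sigma^*$ is positive definite on $S\times S$ and zero elsewhere, then some positive definite $p\times p$ matrix has the same conditional variances as $\Sigma^*$.*

**Remark 2.** The competing matrices $\Sigma$ in our definition are unrestricted. If they were also required to lie in $\mathcal P_s$, then $2\nu$ generic points would suffice for every $p$, by a dimension count. On the supports of Theorem 1, by contrast, sparsity follows from the conditional variances and need not be assumed by the analyst.

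## 3 Estimation and variable selection

We observe $n$ independent copies of $(Y,\mathbf W)$. The numbers $p,s$ and the law of $\mathbf W$ are fixed, and constants may depend on them.

Let $\widehat v_i$ be the unbiased sample variance of the responses at $w_i$, or zero if there are fewer than two. We use the least squares estimator over the positive semidefinite cone, without a penalty:

$$
\widehat\Sigma_n\in\arg\min_{\Sigma\succeq0}\ \sum_{i=1}^m\big(\widehat v_i-x_i^\top\Sigma x_i\big)^2 .
$$

Suppose that the true covariance matrix is $\Sigma$ and that the conditional fourth central moments of $Y$ are at most $M$. Then

$$
\mathbb E\,|\widehat\Sigma_n-\Sigma|_{\mathcal X}^2\le\frac{3M}{n}\sum_{i=1}^m\pi_i^{-1}, \tag{2}
$$

see Appendix B. For $\psi=\operatorname{diag}$ or $\psi=\operatorname{id}$, define the local minimax risk

$$
R_n(\psi,\Sigma^*)=\inf_{T}\ \sup\Big\{\mathbb E_\Sigma\|T-\psi(\Sigma)\|:\ \Sigma\succeq0,\ |\Sigma-\Sigma^*|_{\mathcal X}\le n^{-1/2}\Big\}.
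$$

Here $T$ ranges over all estimators, and $\mathbb E_\Sigma$ refers to $\mathbf A\sim\mathcal N_p(0,\Sigma)$. As in Remark 2, the neighbors of $\Sigma^*$ need not be exactly sparse. All upper bounds below are attained by $\widehat\Sigma_n$. They extend to unknown means and non-normal coefficients with bounded fourth central moments.

### 3.1 The variances

**Theorem 3.** *Let $m_1=\min\{p+2s-1,\,2p-1\}$.*

1. *There are a support with $m_1$ points and a constant $C$ such that*
$$
\|\operatorname{diag}(\Sigma-\Sigma^*)\|\le C\,|\Sigma-\Sigma^*|_{\mathcal X}\qquad\text{for all }\Sigma^*\in\mathcal P_s,\ \Sigma\succeq0. \tag{3}
$$
*Hence $R_n(\operatorname{diag},\Sigma^*)=O(n^{-1/2})$ for every $\Sigma^*\in\mathcal P_s$.*

2. *For every support with fewer than $m_1$ points there is an admissible $S$ with $\liminf_n n^{1/4}R_n(\operatorname{diag},I_S)>0$.*

The supports in part 1 are explicit. One is that of Example 1, and the other is

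$$
w_{ij}=\frac{2i-1}{2i-1-2j},\qquad i=1,\dots,p+2s-1,\quad j=1,\dots,p-1. \tag{4}
$$

The proof of part 2 exhibits a slope whose variance cannot be consistently tested to be zero against a value of order $n^{-1/4}$.

### 3.2 The covariance matrix

**Theorem 4.** *Let $m_2=sp-s(s-1)/2+1$.*

1. *There are a support with $m_2$ points and a constant $C$ such that $\|\Sigma-\Sigma^*\|\le C|\Sigma-\Sigma^*|_{\mathcal X}$ for all $\Sigma^*\in\mathcal P_s$ and $\Sigma\succeq0$. Hence $R_n(\operatorname{id},\Sigma^*)=O(n^{-1/2})$ for every $\Sigma^*\in\mathcal P_s$.*

2. *For every support with fewer than $m_2$ points and every admissible $S$ of size $s$, $\liminf_n n^{1/4}R_n(\operatorname{id},I_S)>0$.*

3. *The supports constructed for the upper bound in Theorem 1 satisfy (3), and on them $R_n(\operatorname{id},\Sigma^*)=O(n^{-1/4})$ for every $\Sigma^*\in\mathcal P_s$.*

The rates for $\widehat\Sigma_n$ immediately give consistent selection by thresholding.

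**Corollary 5.** *Let $\mathbf A$ have finite fourth moments and covariance matrix $\Sigma^*\in\mathcal P_s$. Set to zero all entries of $\widehat\Sigma_n$ of modulus at most $\tau_n$, where $\tau_n\to0$.*

1. *On the supports of Theorem 3, part 1, the set of random coefficients is recovered with probability tending to one if $n^{1/2}\tau_n\to\infty$.*
2. *On the supports constructed for Theorem 1, the signs of all entries of $\Sigma^*$ are recovered with probability tending to one if $n^{1/4}\tau_n\to\infty$.*

**Example 3.** The simulations of Hermann and Holzmann (2021) include $p=60$ coefficients of which $s=4$ are random. For these dimensions the counts are as follows.

| Aim | Minimal number of support points |
|---|---|
| Identification on $\mathcal P_4$ | between 64 and 70 |
| Root-$n$ estimation of the variances on $\mathcal P_4$ | 67 |
| Root-$n$ estimation of the covariance matrix on $\mathcal P_4$ | 235 |
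| Identification of a nonsingular covariance matrix | 1830 |

These results concern support sizes and rates in $n$. Minimal supports may be badly conditioned, and we make no claim about the dependence of the risk constants on $p$.

## 4 Proofs of the main results

### 4.1 Proof of the lower bound in Theorem 1

Suppose that every matrix in $\mathcal P_s$ is identified. The $x_i$ then span $\mathbb R^p$, since otherwise one could add $\ell\ell^\top$ to $\Sigma^*$ for some $\ell\ne0$ orthogonal to all of them.

Let $u_0=(1,\dots,1)^\top,u_1,\dots,u_{p-1}\in\mathbb R^m$ be the columns of the design matrix, and set

$$
\mathcal U=\operatorname{span}\{u_0,\dots,u_{p-1}\},\qquad U_S=\operatorname{span}\{u_j:j\in S\},\qquad G=\mathcal U^\perp,\qquad q=\dim G=m-p .
$$

In this subsection vectors are multiplied coordinatewise. For subspaces, $VV'$ is the span of all products and $V^2=VV$. For admissible $S$,

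$$
\dim U_S^2=|S|(|S|+1)/2. \tag{5}
$$

Indeed, a linear relation among the products $u_ju_l$, $j\le l$ in $S$, gives a symmetric $\Delta\ne0$ supported on $S\times S$ with $|\Delta|_{\mathcal X}=0$. As $I_S+t\Delta\succeq0$ for small $t$, this contradicts identification. In particular $m\ge\nu$.

The plan is to find a large space of vectors that multiply $U_S$ into $G$. If $q$ is small, Plünnecke's inequality then makes $U_S^2$ too small for (5). Because these multipliers may have zero coordinates, we work on arbitrary subsets of the support.

The first lemma is the basic step of facial reduction (Borwein and Wolkowicz, 1981). Its vector $c$ corresponds to an equilibrium stress in rigidity theory (Connelly and Gortler, 2015).

**Lemma 1.** *Let $S$ be admissible and let $V$ be a subspace with $U_S\subsetneq V\subseteq\mathcal U$. There is a $c\in\mathbb R^m$ such that the form $b_c(f,g)=\sum_ic_if_ig_i$ vanishes on $U_S\times V$ but not on $V\times V$.*

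*Proof.* Fix a basis $(f_a)$ of $V$. The map $\Gamma\mapsto\sum_{a,b}\Gamma_{ab}f_af_b$ takes the symmetric matrices onto $V^2$. The image $O$ of the positive definite matrices is therefore an open convex cone in $V^2$. Each element of $O$ is the vector of conditional variances of a covariance matrix of rank $\dim V>|S|$.

The vector of conditional variances of $I_S$ is $v=\sum_{j\in S}u_j^2$. It lies in the closure of $O$, and by identification it does not lie in $O$. Hence there is a nonzero $c\in V^2$ with $c^\top y\ge0$ on $O$ and $c^\top v=0$.

The form $b_c$ is then nonzero and positive semidefinite on $V$, and $b_c(u_j,u_j)=0$ for $j\in S$. The Cauchy–Schwarz inequality gives the claim. ∎

For $J\subseteq\{1,\dots,m\}$, let $\mathcal U(J)$ consist of the vectors in $\mathcal U$ that vanish outside $J$. Let $G_J\subseteq\mathbb R^J$ be the image of $G$ under restriction to $J$. Then $G_J$ is the orthogonal complement of $\mathcal U(J)$ in $\mathbb R^J$, so

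$$
q_J:=\dim G_J=|J|-\dim\mathcal U(J)\le q .
$$

Define the space of multipliers

$$
E(S,J)=\{c\in\mathbb R^J:\ c\,u_j|_J\in G_J\text{ for all }j\in S\}.
$$

**Lemma 2.** *If $\dim\mathcal U(J)>s$, then $\dim E(S,J)\ge s-|S|+1$ for every admissible $S$.*

*Proof.* Apply Lemma 1 to $V=U_S+\mathcal U(J)$, which strictly contains $U_S$. The form $b_c$ vanishes on $U_S\times\mathcal U(J)$, so $c|_J\in E(S,J)$. It cannot also vanish on $\mathcal U(J)\times\mathcal U(J)$, so $c|_J\ne0$. This proves the claim for $|S|=s$.

Since the $u_j$ span $\mathcal U\supseteq\mathcal U(J)$, there are an index $j$ and an $f\in\mathcal U(J)$ with $b_c(u_j,f)\ne0$. Then $j\notin S$ and $c|_J\notin E(S\cup\{j\},J)$. Thus $E(S\cup\{j\},J)$ is a proper subspace of $E(S,J)$, and downward induction on $|S|$ completes the proof. ∎

For $J=\{1,\dots,m\}$ we have $\dim\mathcal U(J)=p>s$ and $E(\{0\},J)=G$. Therefore

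$$
q\ge s. \tag{6}
$$

The next lemma is a linear form of Plünnecke's inequality; see Lecouvey (2014) and Beck and Lecouvey (2017) for results of this type. Appendix A gives its short proof, which follows Petridis (2012).

**Lemma 3.** *Let $U,E\subseteq\mathbb R^J$ be subspaces, where $U$ contains the constant vectors and $E\ne\{0\}$. Let $Z$ minimize $K=\dim(ZU)/\dim Z$ among the nonzero subspaces of $E$. Then $\dim(ZU^2)\le K\dim(ZU)$.*

Fix an admissible $S$ of size $k$, and put $U=U_S$ and $r=s-k+1$. We show by induction on $|J|$ that

$$
\dim\big(U^2|_J\big)\le q+s+\frac qr\,q_J\qquad\text{for every }J. \tag{7}
$$

This is trivial if $|J|\le q+s$. Otherwise $\dim\mathcal U(J)>s$, and Lemma 2 shows that $E=E(S,J)$ has dimension at least $r$. In the following products $U$ is restricted to $J$. Since $EU\subseteq G_J$, the subspace $Z$ of Lemma 3 has $K\le q/r$.

Let $J'\ne\emptyset$ be the union of the supports of the vectors in $Z$. Some $z\in Z$ is nonzero at every coordinate in $J'$, and multiplication by $z$ embeds $U^2|_{J'}$ in $ZU^2$. Hence

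$$
\dim\big(U^2|_{J'}\big)\le\frac qr\dim(ZU).
$$

Moreover, $ZU$ lies in the kernel of the restriction map from $G_J$ onto $G_{J\setminus J'}$, so

$$
q_{J\setminus J'}\le q_J-\dim(ZU).
$$

Adding the bound for $J'$ to the induction hypothesis for $J\setminus J'$ proves (7).

Now take $J=\{1,\dots,m\}$. By (5), (7) and $r\le s\le q$,

$$
\frac{k(k+1)}2\le q+s+\frac{q^2}{r}\le\frac{3q^2}{r}.
$$

For $k=\lceil2s/3\rceil$ we have $r\ge s/3$, and thus $q^2\ge2s^3/81\ge s^3/49$. Together with (6) and $m\ge\nu$, this is the lower bound. ∎

### 4.2 Proofs of the upper bound in Theorem 1 and of Proposition 2

We shall use the following elementary fact.

**(G)** Given finitely many nonzero linear spaces of symmetric matrices, for almost every $x=(1,w^\top)^\top$ the equation $x^\top\Delta x=0$ lowers the dimension of each of them by one.

It holds because a symmetric $\Delta\ne0$ defines a nonzero polynomial in $w$.

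Our supports will satisfy the identity

$$
\sum_{i=1}^mc_iP(t_i)\,x_ix_i^\top=\operatorname{diag}\big(b_0P(a_0),\dots,b_{p-1}P(a_{p-1})\big)\qquad\text{whenever }\deg P\le2s-1. \tag{8}
$$

Here $P$ is a polynomial, $c_i,t_i\in\mathbb R$, $b_j>0$, and the $a_j$ are distinct real numbers of which $a_0$ is the smallest. The identity is preserved, with new $c_i$, when points are rescaled or added. It allows us to use the classical argument for the neighborliness of cyclic polytopes, as in Donoho and Tanner (2005).

**Lemma 4.** *Identity (8) implies (3). Suppose in addition that*

$$
\text{the matrices }x_{i,S}\,x_{i,S}^\top\text{ span the symmetric }S\times S\text{ matrices for every admissible }S. \tag{9}
$$

*Then for each $\Sigma^*\in\mathcal P_s$ there is a constant $C$ such that*

$$
\|\Sigma-\Sigma^*\|\le C\big(|\Sigma-\Sigma^*|_{\mathcal X}^{1/2}+|\Sigma-\Sigma^*|_{\mathcal X}\big)\qquad\text{for all }\Sigma\succeq0. \tag{10}
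$$

*In particular, $\Sigma^*$ is identified.*

*Proof.* Let $\Sigma^*$ be supported on $S\times S$ with $S$ admissible. Put $\Delta=\Sigma-\Sigma^*$ and $\varepsilon=|\Delta|_{\mathcal X}$. By (8),

$$
\Big|\sum_jb_jP(a_j)\Delta_{jj}\Big|\le C_P\,\varepsilon\qquad\text{for }\deg P\le2s-1 .
$$

The polynomial $P(t)=(t-a_0)\prod_{j\in S\setminus\{0\}}(t-a_j)^2$ vanishes at $a_j$ for $j\in S$ and is positive at the other $a_j$. Since $\Delta_{jj}=\Sigma_{jj}\ge0$ for $j\notin S$, these entries are $O(\varepsilon)$. The Lagrange polynomials for the nodes $a_j$, $j\in S$, then give $\Delta_{jj}=O(\varepsilon)$ for $j\in S$. There are finitely many $S$, so (3) follows.

By $\Sigma_{jl}^2\le\Sigma_{jj}\Sigma_{ll}$, all entries of $\Delta$ outside $S\times S$ are $O(\varepsilon^{1/2}+\varepsilon)$. The same bound therefore holds for the numbers $x_{i,S}^\top\Delta_{SS}x_{i,S}$, and by (9) for $\Delta_{SS}$. ∎

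**Lemma 5.** *The support (4) satisfies (8). It can be enlarged to a support with at most $p+\nu$ points that also satisfies (9).*

*Proof.* Put $m=p+2s-1$, $t_i=i-\frac12$ and $a_j=j$, so that $x_{ij}=t_i/(t_i-j)$ for $j=0,\dots,p-1$. Let

$$
\rho(z)=\prod_{j=0}^{p-1}(z-j)\Big/\prod_{i=1}^m(z-t_i).
$$

If $\deg P\le2s-1$, the function $P(z)\rho(z)/\{(z-j)(z-l)\}$ is $O(|z|^{-2})$ at infinity, so its residues sum to zero. Apart from the $t_i$, it can have a pole only if $j=l$, at $z=j$, with residue $P(j)\rho'(j)$. This gives (8) with

$$
c_i=-t_i^{-2}\operatorname{Res}_{t_i}\rho,\qquad b_j=\rho'(j).
$$

The product formula for $\rho'(j)$ has $(p-1-j)+(m-j)$ negative factors. This number is even, so $b_j>0$.

It suffices to establish (9) for $|S|=s$. Up to a common factor, the functions $t/(t-j)$, $j\in S$, span the polynomials of degree at most $s-1$. Their products therefore span a space of dimension $2s-1$ on $\{t_1,\dots,t_m\}$. By (G), a further $\nu-(2s-1)$ points give (9) for all $S$ at once. ∎

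The main construction obtains (9) from the same points that produce (8). Its residue computation is of the kind used in Gaussian quadrature with matrix polynomials (Sinap and Van Assche, 1994).

**Lemma 6.** *Some support with at most $\max(p,\nu)+8s\lceil\sqrt s\,\rceil$ points satisfies (8) and (9).*

*Proof.* Deleting regressors preserves (8) and (9), so we may assume $p\ge\nu$. Put $h=\lceil\sqrt s\,\rceil$ and $d=2h$. From $s\ge(h-1)^2+1$ we get $h^2\le2s$.

*Step 1: a polynomial family of subspaces.* Split $s$ indices into at most $h$ groups of size at most $h$. Taking unions of two groups, we obtain at most $\max\{1,\binom h2\}\le s$ sets of size at most $d$ that cover all pairs of indices.

By interpolation there is an $s\times d$ matrix polynomial $\Phi(z)$ of degree at most $s-1$ such that each of the corresponding coordinate subspaces lies in the range of one of $\Phi(1),\dots,\Phi(s)$. Thus each of the $\nu$ vectors $e_j$ and $e_j+e_l$, $j<l$, in $\mathbb R^s$ has the form $\Phi(a)\gamma$ with $\gamma\ne0$. Their outer products form a basis of the symmetric $s\times s$ matrices.

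Perturb the values $a$ to make them distinct, and add $p-\nu$ further pairs $(a,\gamma)$. We obtain $a_0<\dots<a_{p-1}$ and nonzero $\gamma_0,\dots,\gamma_{p-1}\in\mathbb R^d$ such that the outer products of the vectors $\Phi(a_l)\gamma_l$ span the symmetric $s\times s$ matrices.

*Step 2: the nodes.* Let $Q(z)$ be a diagonal $d\times d$ matrix whose diagonal entries are monic polynomials of degree $4s$. Choose their $4sd$ zeros real, distinct and different from all $a_l$. Put $\Lambda=\operatorname{diag}(a_0,\dots,a_{p-1})$. For $\eta\ge0$ let $H$ be the $p\times d$ matrix with rows $\eta\,(Q(a_l)\gamma_l)^\top$, and set

$$
L(z)=\begin{pmatrix}zI-\Lambda&-H\\-H^\top&Q(z)\end{pmatrix}.
$$

Its determinant is a real monic polynomial of degree $m=p+4sd=p+8sh$. The zeros $t_1,\dots,t_m$ are real and simple for $\eta=0$, and hence for small $\eta>0$.

The kernel of $L(t_i)$ is therefore spanned by one unit vector $\zeta_i=(y_i^\top,g_i^\top)^\top$, with $y_i\in\mathbb R^p$ and $g_i\in\mathbb R^d$. By symmetry and the adjugate formula, $L(z)^{-1}$ has a simple pole at $t_i$ with residue $c_i\zeta_i\zeta_i^\top$ for some $c_i\in\mathbb R$.

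As $\eta\to0$, one zero $t_{i(l)}$ tends to $a_l$, and $y_{i(l)}\to e_l$ after a choice of sign. The second block row of $L(t_i)\zeta_i=0$ gives

$$
\eta^{-1}g_{i(l)}=\eta^{-1}Q(t_{i(l)})^{-1}H^\top y_{i(l)}\longrightarrow\gamma_l .
$$

By Step 1 we can thus fix $\eta>0$ so that the outer products of the vectors $\Phi(t_i)g_i$ span the symmetric $s\times s$ matrices.

Also $g_i\ne0$ for every $i$. Otherwise $y_i$ would be an eigenvector of $\Lambda$ with $H^\top y_i=0$, which is impossible because the $a_l$ are distinct and no row of $H$ vanishes.

*Step 3: identity (8).* For any $p\times d$ matrix polynomial $F(z)$ of degree at most $s-1$, define

$$
x_i=y_i+F(t_i)g_i,\qquad i=1,\dots,m .
$$

Write $D(z)=(zI-\Lambda)^{-1}$. Block inversion gives

$$
\begin{pmatrix}I&F\end{pmatrix}L^{-1}\begin{pmatrix}I&F\end{pmatrix}^{\!\top}-D=(DH+F)\,\big(Q-H^\top DH\big)^{-1}(DH+F)^\top .
$$

At infinity the right side is $O(|z|^{2(s-1)-4s})=O(|z|^{-2s-2})$. Multiply by a polynomial $P$ of degree at most $2s-1$ and sum the residues on the left. The result is

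$$
\sum_{i=1}^mc_iP(t_i)\,x_ix_i^\top=P(\Lambda),
$$

so (8) holds for every choice of $F$.

*Step 4: the choice of $F$.* Fix an admissible $S$ of size $s$. If the rows of $F$ indexed by $S$ form the matrix $\lambda\Phi$, then $x_{i,S}/\lambda\to\Phi(t_i)g_i$ as $\lambda\to\infty$. By Step 2, the spanning condition in (9) holds for this $S$ and large $\lambda$. It is a rank condition on a matrix whose entries are polynomials in the coefficients of $F$, so it holds for almost every $F$.

Since $g_i\ne0$, almost every $F$ also gives $x_{i0}\ne0$ for all $i$. Choose an $F$ that meets these finitely many conditions, and divide each $x_i$ by $x_{i0}$. ∎

Since $8sh\le8\sqrt2\,s^{3/2}\le12\,s^{3/2}$, Lemmas 4–6 prove the upper bound in Theorem 1.

*Proof of Proposition 2.* The space

$$
\mathcal T_S=\{\Delta\text{ symmetric}:\ \Delta_{S^cS^c}=0\} \tag{11}
$$

has dimension $sp-s(s-1)/2\ge m$. By (G), for almost every support the map $\Delta\mapsto(x_i^\top\Delta x_i)_{i\le m}$ takes $\mathcal T_S$ onto $\mathbb R^m$, for each $S$ of size $s$. Hence there is a $\Delta\in I_{S^c}+\mathcal T_S$ with $|\Delta|_{\mathcal X}=0$.

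The Schur complement of the $S\times S$ block of $\Sigma^*+t\Delta$ is $tI-O(t^2)$. Thus $\Sigma^*+t\Delta$ is positive definite for small $t>0$. ∎

### 4.3 Proofs for Section 3

The upper bounds on the risks follow from the deterministic inequalities. For $|\Sigma-\Sigma^*|_{\mathcal X}\le n^{-1/2}$, inequality (2) gives $\mathbb E_\Sigma|\widehat\Sigma_n-\Sigma^*|_{\mathcal X}=O(n^{-1/2})$ uniformly. Apply the relevant inequality to both $\widehat\Sigma_n$ and $\Sigma$, and use the triangle and Jensen inequalities. In particular, (3) and (10) prove Theorem 4, part 3.

The lower bounds come from the square-root loss that is familiar from error bounds for linear matrix inequalities (Sturm, 2000).

**Lemma 7.** *Let $S$ be admissible. Suppose that a symmetric $\Delta$ satisfies $|\Delta|_{\mathcal X}=0$, $\Delta_{S^cS^c}\succeq0$ and $\psi(\Delta)\ne0$. Then $\liminf_n n^{1/4}R_n(\psi,I_S)>0$.*

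*Proof.* Let $\Sigma_t=I_S+t\Delta+2t^2\|\Delta\|^2I$. For small $t>0$ its $S\times S$ block is at least $I/2$, and the Schur complement shows that $\Sigma_t\succeq0$. Moreover $|\Sigma_t-I_S|_{\mathcal X}=O(t^2)$. Choose $t=\kappa n^{-1/4}$ with $\kappa>0$ so small that this is at most $n^{-1/2}$.

The conditional variances $v_i$ under $I_S$ and $v_i'$ under $\Sigma_t$ satisfy $1\le v_i\le v_i'\le v_i+n^{-1/2}$. Hence

$$
\operatorname{KL}\big(\mathcal N(0,v_i'),\mathcal N(0,v_i)\big)\le\tfrac14(v_i'/v_i-1)^2\le\frac1{4n}.
$$

By Pinsker's inequality, the laws of the two samples have total variation distance at most $1/2$. Le Cam's two-point bound gives

$$
R_n(\psi,I_S)\ge\tfrac14\|\psi(\Sigma_t-I_S)\|=\tfrac14\,t\,\|\psi(\Delta)\|+O(t^2).\qquad∎
$$

*Proof of Theorem 3.* Part 1 follows from Example 1 and Lemmas 4 and 5.

For part 2 let $k=\min\{2s-1,p-1\}$ and $m<p+k$. The functions $1,W_1,\dots,W_{p-1},W_1^2,\dots,W_k^2$ are linearly dependent on the support. Thus there is a nonzero pair $(\ell,\lambda)\in\mathbb R^p\times\mathbb R^k$ with

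$$
\ell^\top x_i+\sum_{j=1}^k\lambda_jx_{ij}^2=0,\qquad i=1,\dots,m .
$$

If $\lambda=0$, then $\ell$ has a nonzero slope coordinate. Apply Lemma 7 with $S=\{0\}$ and $\Delta=\ell\ell^\top$.

Otherwise, change the sign of $(\ell,\lambda)$ if necessary so that $\lambda$ has at least as many positive as negative entries. It then has a positive entry and at most $s-1$ negative ones. Apply Lemma 7 with

$$
S=\{0\}\cup\{j:\lambda_j<0\},\qquad\Delta=\sum_{j=1}^k\lambda_je_je_j^\top+\tfrac12\big(e_0\ell^\top+\ell e_0^\top\big).
$$

In both cases $\Delta_{jj}>0$ for some $j\notin S$. ∎

*Proof of Theorem 4, parts 1 and 2.* For $|S|=s$, the space $\mathcal T_S+\mathbb R I_{S^c}$, with $\mathcal T_S$ from (11), has dimension $m_2$. If $m<m_2$, it contains a $\Delta\ne0$ with $|\Delta|_{\mathcal X}=0$. Lemma 7 applies to $\Delta$ or $-\Delta$, which proves part 2.

For part 1 we first treat the single set $S_0=\{0,\dots,s-1\}$. Let $y_1,\dots,y_{m_2}$ be the vectors

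$$
e_j\ \ (j<s),\qquad e_j+e_l\ \ (j<s,\ j<l\le p-1),\qquad e_0-\sum_{l\ge s}e_l .
$$

Call a subspace $V\subset\mathbb R^p$ of dimension $p-s$ *good* if $\Delta=0$ is the only symmetric matrix that is positive semidefinite on $V$ and satisfies $y_i^\top\Delta y_i=0$ for all $i$.

The subspace $V_0=\operatorname{span}\{e_l:l\ge s\}$ is good. Indeed, the first two families of vectors give $\Delta_{S_0S_0}=0$ and $2\Delta_{jl}=-\Delta_{ll}$ for $j<s\le l$. The last vector then gives

$$
\sum_{l\ge s}\Delta_{ll}+\sum_{l,l'\ge s}\Delta_{ll'}=0 .
$$

Both sums are nonnegative, so $\Delta_{S_0^cS_0^c}=0$ and hence $\Delta=0$. By compactness of the unit sphere of matrices, all subspaces sufficiently close to $V_0$ are good as well.

Let $N_0$ be the $p\times p$ matrix whose row $j$ is $(1,j,\dots,j^{s-1},0,\dots,0)$. Any $s$ of its rows are linearly independent and have kernel $V_0$. We can therefore choose an invertible $N$ near $N_0$ such that the kernel of any $s$ rows of $N$ is good and $(Ny_i)_0\ne0$ for all $i$. Take the support given by $x_i=Ny_i/(Ny_i)_0$.

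Let $|S|=s$, $\Delta_{S^cS^c}\succeq0$ and $|\Delta|_{\mathcal X}=0$. Then $N^\top\Delta N$ is positive semidefinite on the kernel of the rows of $N$ indexed by $S$, and its quadratic form vanishes at all $y_i$. Hence $\Delta=0$.

By compactness, $\|\Delta\|\le C|\Delta|_{\mathcal X}$ on the union of the closed cones $\{\Delta:\Delta_{S^cS^c}\succeq0\}$, $|S|=s$. This union contains $\Sigma-\Sigma^*$ for all $\Sigma\succeq0$ and $\Sigma^*\in\mathcal P_s$. ∎

## A Supplement: Proof of Lemma 3

Since $U$ contains the constants, it is spanned by vectors $f_1,\dots,f_k$ without zero coordinates. Put $V_0=\{0\}$, $V_a=\operatorname{span}\{f_1,\dots,f_a\}$ and

$$
Z_a=\{z\in Z:\ zf_a\in ZV_{a-1}\}.
$$

Multiplication by $f_a$ is injective, so

$$
\dim(ZV_a)-\dim(ZV_{a-1})=\dim Z-\dim Z_a .
$$

The space $Z_aUf_a$ lies in both $ZUf_a$ and $ZUV_{a-1}$. Minimality of $K$ gives $\dim(Z_aU)\ge K\dim Z_a$, which also holds for $Z_a=\{0\}$. Therefore

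$$
\dim(ZUV_a)-\dim(ZUV_{a-1})\le\dim(ZU)-\dim(Z_aU)\le K(\dim Z-\dim Z_a).
$$

Summing over $a$ and using $V_k=U$ proves the lemma. ∎

## B Supplement: Proof of (2)

Let $v_i$ be the true conditional variances and $n_i$ the cell counts. Given $n_i=k\ge2$, the variance of $\widehat v_i$ is

$$
\frac{\mu_{4,i}}k-\frac{v_i^2(k-3)}{k(k-1)},
$$

where $\mu_{4,i}$ is the conditional fourth central moment and $v_i^2\le\mu_{4,i}\le M$. For $k\le1$ the squared error is $v_i^2$. In all cases the conditional mean squared error is at most $3M/(k+1)$. Since $n_i$ is binomial, $\mathbb E[(n_i+1)^{-1}]\le(n\pi_i)^{-1}$.

The fitted values $x_i^\top\widehat\Sigma_nx_i$ form the Euclidean projection of $\widehat v$ onto a closed convex cone containing $v$. Hence $|\widehat\Sigma_n-\Sigma|_{\mathcal X}\le\|\widehat v-v\|$, and (2) follows. ∎
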